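# Learning a Minimal Abstraction for Many Queries with Polylogarithmic Overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

A parametric static analysis is usually asked thousands of queries at once, and each query tends to need only a few refined components. Liang, Tripp and Naik asked for a minimal abstraction that proves all the queries, using the analysis as a black box. For one query whose minimal abstractions use at most $s$ of the $n$ components, they showed that $O(s\log n)$ calls suffice. For $m$ such queries, the known methods can take about $m$ times as many. We show that the true overhead is polylogarithmic in $m$: (i) a randomized algorithm finds an abstraction that is minimal for all $m$ queries together with $s\log n\cdot(\log m)^{O(1)}$ calls, even though this abstraction may have $ms$ components; and (ii) for small $s$, every algorithm needs an overhead of $\Omega(\log m/\log\log m)$. In contrast, finding a separate minimal abstraction for each query takes $\Omega(m/\log m)$ calls, even when $s=2$.

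***Keywords*** static analysis, minimal abstractions, query complexity, randomization

## 1. Introduction

The precision of a static analysis can often be chosen separately for each part of a program. A points-to analysis, for example, may treat some call sites context-sensitively and ignore context at the others. Liang, Tripp and Naik [17] proposed to find out which of these choices matter by computing a *minimal abstraction*: one that proves every query the finest abstraction proves, and that cannot be coarsened without losing a query. Their measure of cost is the number of runs of the analysis.

Their problem concerns a set of queries, but their theorems concern a single one. If there are $n$ components and every minimal abstraction of the query has at most $s$ of them, then $O(s\log n)$ calls suffice. Sparsity, however, belongs to individual queries. In one of their experiments, none of the 1,013 queries used more than 9 sites, and their largest query set had 19,733 members. An abstraction for $m$ sparse queries may need $ms$ components, and the single-query bound then becomes $O(ms\log n)$.

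One run of the analysis answers all $m$ queries, so there is enough information to do much better. The difficulty is that all queries must be tested on the same abstraction. A test that helps one query may be useless for the others, and a component kept for one query can make those kept for another redundant.

In this paper we show that the queries can share almost all of the work. Our main result (Theorem 4) is an algorithm, BatchCoarsen, that finds a minimal abstraction for all the queries with

$$s\log n\cdot(\log m)^{O(1)}$$

calls. It assumes nothing about how the queries overlap. A variant reproduces exactly the output of the $n$-call scan of [17] on a random order of the components (Corollary 1).

We also prove two lower bounds. First, for $s$ polylogarithmic in $m$ and a wide range of $n$, every algorithm needs $\Omega(s\log n\cdot\log m/\log\log m)$ calls (Theorem 5). In this range the price of having $m$ queries is therefore $(\log m)^{\Theta(1)}$. Second, any method that first finds a minimal abstraction for each query, as [17] does, needs $\Omega(m/\log m)$ calls (Theorem 1). The joint problem is thus exponentially easier than the collection of individual problems.

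The algorithm has three layers. The outer layer works on a random $1/(8s)$ fraction of the components at a time, on which each query becomes a decision tree of depth $O(\log m)$. The middle layer simulates a random-order scan by scanning small clusters separately and merging those that interfere. The inner layer finds all the merges of a pass with few calls.

These are results about query complexity. The exponent of $\log m$ in our proof is 50. We have not optimized it, and we do not claim that the algorithm is practical as stated.

## 2. Problem Formulation

Let $\mathbb J$ be a set of $n\ge2$ components and $\mathbb Q$ a set of $m\ge 2$ queries. An *abstraction* is a set $\mathbf a\subseteq\mathbb J$ of refined components. A *call* to the analysis returns the vector $\mathbf F(\mathbf a)\in\{0,1\}^{\mathbb Q}$, where $\mathbf F(\mathbf a)_q=0$ means that $\mathbf a$ proves $q$. The analysis is monotone: a superset of $\mathbf a$ proves every query that $\mathbf a$ proves. Logarithms are to base 2.

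**Definition 1** (Minimal Abstraction Problem [17])**.** *An abstraction $\mathbf a$ is* correct *if $\mathbf F(\mathbf a)=\mathbf F(\mathbb J)$. It is* minimal *if it is correct and no proper subset is correct. The problem is to output a minimal abstraction.*

Our algorithms spend one call to discard the queries that $\mathbb J$ does not prove, so we describe them assuming $\mathbf F(\mathbb J)=\mathbf 0$.

### 2.1 Sparse Queries

**Definition 2.** *The analysis is* $s$-sparse *if, for each query $q$, every inclusion-minimal abstraction that proves $q$ has at most $s$ components.*

This is the hypothesis of [17], imposed on each query separately. As in the theorems there, the bound $s$, with $1\le s\le n$, is given to the algorithm. A minimal abstraction of an $s$-sparse analysis has at most $ms$ components.

### 2.2 Shallow Instances

In the two inner layers it is convenient to name the components that are *removed*. An *instance* is a finite set $V$ with an increasing function $f:2^V\to\{0,1\}^{\mathbb Q}$ such that $f(\emptyset)=\mathbf 0$. A query $q$ is *lost* on $X$ if $f_q(X)=1$. The set $X$ is *safe* if no query is lost on it. A call now evaluates $f$.

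A *certificate* for $f_q(X)$ is a set $\Gamma$ such that $f_q(X')=f_q(X)$ whenever $X'\cap\Gamma=X\cap\Gamma$.

**Definition 3.** *An instance is* $L$-shallow *if $|V|,|\mathbb Q|\le2^L$ and every value $f_q(X)$ has a certificate of size at most $L$.*

Throughout, $L$ is an integer larger than a suitable absolute constant. A probability is *negligible* if it is at most $L^{O(1)}2^{-L}$. We use three immediate facts about $L$-shallow instances.

1. If $q$ is lost on $X$, then it is lost on a subset of $X$ of size at most $L$. In particular, minimal unsafe sets have size at most $L$.
2. If $f_q(X)=0$, call $u$ a *pivot* of $q$ at $X$ when $f_q(X\cup\{u\})=1$. Every pivot lies in every certificate for $f_q(X)$, so there are at most $L$ pivots.
3. If $I$ is safe and $B_1,\dots,B_r$ are disjoint, with $r\le 2^L$, then $R\mapsto f(I\cup\bigcup_{i\in R}B_i)$ is $L$-shallow. In particular, so is the restriction of $f$ to a subset of $V$.

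## 3. Direct Approaches

There are two natural ways to reduce many queries to one. Both lose a factor close to $m$.

### 3.1 Coarsening via Conjunction

We may regard "all queries are proven" as a single query. ScanCoarsen [17] visits the components in some order and removes each one whose removal leaves the abstraction correct. This takes $n$ calls. Binary search takes $O(ms\log n)$ calls [11, 14].

An algorithm that sees only this one bit per call cannot do much better. If $n\ge ms$, any set of $ms$ components can be the unique minimal abstraction, so $\Omega(\log\binom n{ms})$ calls are needed.

### 3.2 Coarsening via Splitting

The *lazy splitting* method of [17] finds a minimal abstraction for each query, sharing calls among queries whose answers have agreed so far, and then takes the union. The union need not be minimal. If $q_1$ needs either of the components 1 and 2, and $q_2$ needs component 2, the union may be $\{1,2\}$.

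More importantly, no way of sharing calls makes this route efficient (see Appendix A for all proofs).

**Theorem 1** (Cost of splitting)**.** *Let $n=m$. Suppose a randomized algorithm, on every $2$-sparse analysis, outputs with probability at least $2/3$ a list containing a minimal abstraction for each individual query. Then it makes $\Omega(m/\log m)$ calls in the worst case.*

## 4. Shared-Call Approaches

We build the algorithm from the inside out. Sections 4.1–4.3 concern an $L$-shallow instance, and Section 4.4 returns to sparse analyses.

### 4.1 Evaluation via Random Activation

Many sets can be evaluated together if they differ from a common base in mostly different places.

**Lemma 1** (Sharing calls)**.** *Let $X_0,X_1,\dots,X_r\subseteq V$, where $r\le2^L$ and each element lies in at most $K\ge1$ of the symmetric differences $X_i\triangle X_0$. With error probability at most $2^{-L}$:*

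*(a) $O(KL^2)$ calls determine all the vectors $f(X_1),\dots,f(X_r)$;*

*(b) $O(KL^4)$ calls determine the pivots of $q$ at $X_i$ for all $i\ge 1$ and $q$ with $f_q(X_i)=0$.*

On a shallow instance we invoke Lemma 1 only $L^{O(1)}$ times, with fresh randomness each time. We therefore analyze our procedures as if its answers were exact. This changes probabilities by a negligible amount.

### 4.2 Packing via Query Sampling

When a large set is unsafe, we want to find the small unsafe sets that are responsible. By Theorem 1, we should not expect to find a witness for every query. Our goal is a maximal family of *disjoint* minimal unsafe sets.

The procedure Probe (Figure 1) works on a list of queries. Each $q_i$ grows a private set $C_i$. In one sweep, a shared set $Z$ grows slowly from $\emptyset$ to $V$, while $q_i$ holds back its pivots, collected in $\Pi_i$, so as not to be lost. At the end, $\Pi_i$ contains a new element of every remaining set on which $q_i$ is lost. After $L$ sweeps, $C_i$ contains a whole such set.

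An element wanted by too many queries would prevent the use of Lemma 1. It is moved to a set $H$ and withheld from all of them. From now on $K=3L^{10}$.

```
Probe(q_1, ..., q_r):
  H ← ∅;  C_i ← ∅ for all i;  all indices are open
  repeat L+1 times:                                        [one sweep]
    Z ← ∅;  Π_i ← ∅ for all i
    for each open i with q_i lost on X_i: report X_i and close i
    repeat 2L^6 times:
      (1) for each open i with q_i not lost on X_i:
            add to Π_i the pivots of q_i at X_i
      (2) add to H every element that lies in more than K sets C_i ∪ Π_i
      (3) add each element of V to Z independently with probability L^(-5)
    C_i ← C_i ∪ Π_i for all i
  return H and the reported sets
```

Figure 1: Probe. The symbol $X_i$ always denotes the current value of $(C_i\cup(Z\setminus\Pi_i))\setminus H$. Each loop over $i$ is performed by Lemma 1 with base $Z\setminus H$.

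**Lemma 2** (Properties of Probe)**.** *For $r\le 2^L$, Probe makes $O(L^{21})$ calls, and:*

*(a) $|H|\le r/L^2$;*

*(b) the reported sets are unsafe and have size at most $3L^8$, and each element lies in at most $K$ of them;*

*(c) for each $i$, with probability at least $15/16$, either $i$ is closed or $f_{q_i}(V\setminus H)=0$.*

Thus Probe either reports many unsafe sets of bounded overlap, or repairs many of the listed queries by withholding $H$. If the list is random, the second outcome generalizes to the unlisted queries, because $H$ is much smaller than the list. Pack (Figure 2) repeats this until the first outcome occurs.

```
Pack(V):
  P ← ∅
  repeat 16KL(L+1) times:                                  [one phase]
    for r = 1, 2, 4, ... up to |V|:
      D ← ∅;  P_r ← ∅
      repeat at most L^2 − 1 times, while V \ D is unsafe:
        draw q_1, ..., q_r independently and uniformly
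          from the queries lost on V \ D
        run Probe(q_1, ..., q_r) on the ground set V \ D
        if at least r/4 sets are reported:
          shrink each of them to a minimal unsafe set
          P_r ← a maximal disjoint subfamily;  go to the next r
        D ← D ∪ H
    add the largest family P_r to P, and delete its elements from V
  return P
```

Figure 2: Algorithm for packing minimal unsafe sets.

**Theorem 2** (Properties of Pack)**.** *Pack makes $O(L^{36})$ calls. Except with negligible probability, it returns disjoint minimal unsafe sets such that the rest of $V$ is safe.*

### 4.3 Scanning via Merging

Give each $v\in V$ an independent exponential *arrival time* $t_v$ of mean 1. The *random scan* visits the elements in order of arrival and *accepts* an element if the accepted set stays safe. Let $I_t$ be the set accepted by time $t$. Then $I_\infty$ is a maximal safe set.

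We cut time into *windows* $(\sigma,(1+L^{-12})\sigma]$, beginning at $\sigma=2^{-2L}$ and stopping once time $2L$ is covered. There are $O(L^{13})$ windows. Fix one and let $I=I_\sigma$. For a set $S$ of elements arriving in it, let $G(S)\subseteq S$ be the elements accepted when only $S$ is scanned, starting from $I$.

MergeScan (Figure 3) divides the window into clusters and scans each separately. If the results are safe together, they agree with the true scan. Otherwise it merges minimal collections of clusters whose results are unsafe together.

```
MergeScan(V):
  draw the arrival times;  I ← ∅
  for each window, in order:
    make each element arriving in the window a cluster of its own
    repeat:                                                [one pass]
      compute G(S) for all clusters S
      run Pack on the instance whose elements are the clusters,
        with function  R ↦ f(I ∪ ⋃_{S ∈ R} G(S))
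      merge each returned collection into one cluster
    until Pack returns no collection
    I ← I ∪ ⋃_S G(S)
  return I
```

Figure 3: Algorithm for simulating the random scan.

The main task is to show that the clusters stay small. For this we bound the number of ways in which a given set can become unsafe.

**Definition 4.** *Let $I$ and $T$ be disjoint and let $j\ge1$. A* $j$-petal *of $T$ over $I$ is a $j$-element set $P$, disjoint from $I\cup T$, such that $I\cup P$ is safe, $I\cup T\cup P$ is unsafe, and $I\cup T\cup P'$ is safe for every $P'\subsetneq P$. If $T$ meets $I$, it has no petals.*

**Lemma 3** (Few petals)**.** *For every $T\subseteq V$, every $t>0$ and all integers $j,R\ge1$,*
$$\Pr\big[T\text{ has more than }(16L^2R/t)^j\ \ j\text{-petals over }I_t\big]\le3\cdot2^{-R}.$$

Call a subset of a window *admissible* if it is a singleton, or if it is a disjoint union of admissible sets $S_1,\dots,S_h$ with $h\ge2$ such that $I\cup\bigcup_iG(S_i)$ is unsafe but becomes safe when any one $G(S_i)$ is omitted. When Pack succeeds, every cluster is admissible.

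**Lemma 4** (Small clusters)**.** *Except with negligible probability, no window has an admissible set of more than $2L$ elements.*

**Theorem 3** (Properties of MergeScan)**.** *Except with negligible probability, MergeScan returns $I_\infty$ within $O(L^{50})$ calls.*

We always stop MergeScan, and return $\emptyset$, if it exceeds this budget.

### 4.4 Coarsening via Random Restriction

A sparse query need not be shallow, but it becomes shallow when only a small random part of the abstraction may be removed. The next lemma is a monotone form of Håstad's switching lemma [13].

**Lemma 5** (Restriction)**.** *Let the analysis be $s$-sparse and let $\mathbf a$ be any abstraction. Mark its components independently, each with probability at most $1/(8s)$. For each $q$, the function $X\mapsto\mathbf F(\mathbf a\setminus X)_q$ on sets of marked components has a decision tree with the following property: for every $k\ge1$, the expected number of nodes that make the $k$th read on their path is at most $4^{-k}/2$.*

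BatchCoarsen (Figure 4) also hashes the marked components into $4m$ buckets. This makes the cost of an iteration independent of $n$ and $s$.

```
BatchCoarsen(s, δ):
  L ← the larger of ⌈log 4m⌉ and a sufficiently large constant
  a ← J
  repeat ⌈16 s ln(n/δ)⌉ times:
    mark each component of a independently with probability 1/(8s)
    put each marked component in one of 4m buckets, uniformly at random
    for a set X of buckets, let f(X) = F(a minus the buckets in X)
    X ← MergeScan on the buckets, with function f
    if f(X) = 0: remove the buckets in X from a
  return a
```

Figure 4: Algorithm that finds a minimal abstraction for all the queries.

**Theorem 4** (Properties of BatchCoarsen)**.** *Let the analysis be $s$-sparse and let $0<\delta<1/2$. BatchCoarsen makes*
$$O\big(s\log(n/\delta)\log^{50}m\big)$$
*calls. Its output is always correct, and is minimal with probability at least $1-\delta$.*

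Without the hashing we obtain a stronger guarantee at a slightly higher cost.

**Corollary 1** (Exact simulation)**.** *For an $s$-sparse analysis, $O(s\log^{51}(nm/\delta))$ calls suffice to draw a uniformly random order of $\mathbb J$ and, with probability at least $1-\delta$, output the abstraction that ScanCoarsen returns on that order.*

### 4.5 Discussion of Algorithms

Table 1 compares the methods. BatchCoarsen uses polynomial time between calls. It gains over the direct approaches by using the whole answer vector without trying to find a minimal abstraction for each query.

| Algorithm | Minimal for all queries | # calls to $\mathbf F$ |
|---|---|---|
| ScanCoarsen [17] | yes | $n$ |
| ActiveCoarsen with lazy splitting [17] | no | $O(ms\log n)$ in expectation |
| Binary search [11, 14] | yes | $O(ms\log n)$ |
| BatchCoarsen | with probability $1-\delta$ | $s\log(n/\delta)\cdot(\log m)^{O(1)}$ |

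Table 1: Cost of the algorithms on $m$ queries, each $s$-sparse.

## 5. A Lower Bound

One might hope that $O(s\log(nm))$ calls suffice, so that many queries would cost essentially the same as one. This is false.

**Theorem 5** (Necessity of an overhead)**.** *Let $m$ be sufficiently large, let $n\ge m^4$, and let $s\log n\le m^{1/20}$. Any randomized algorithm that finds a minimal abstraction of every $s$-sparse analysis with probability at least $2/3$ makes*
$$\Omega\!\left(s\log n\cdot\frac{\log m}{\log(s\log m)}\right)$$
*calls in the worst case.*

The hard analysis has $\Theta(\log n)$ classes of queries, which become provable at geometrically spaced abstraction sizes. A call is informative for only a few classes. An algorithm could avoid this by aiming small calls at useful components. We show that it cannot aim well for a whole class until it has learned $\Omega(s\log m)$ bits about a typical member.

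## 6. Related Work

The problem, the black-box model and the sparsity assumption are due to Liang, Tripp and Naik [17]. Removing a random $\Theta(1/s)$ fraction of the components is the idea behind their ActiveCoarsen. Later work finds cheap or optimum abstractions by examining counterexamples or Datalog derivations [10, 21, 22]. Those methods use the internals of the analysis. We know of no earlier black-box bound for the joint problem that is polylogarithmic in both $n$ and $m$ for fixed $s$.

Finding a minimal set that satisfies one monotone predicate is a standard task in debugging and constraint solving [14, 18, 20]. For the closely related problem of certifying a monotone function, Blanc, Koch, Lange and Tan [3] proved an $\Omega(s\log n)$ lower bound, and Gupta and Manoj [11] matched it. These results use one bit of feedback per call. Theorem 1 is related in spirit to the non-adaptive search for a hidden edge studied by Kupfer and Nisan [16].

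A maximal safe set is a maximal independent set in the hypergraph of minimal unsafe sets. For graphs, the random scan was analyzed by Blelloch, Fineman and Shun [4] and by Fischer and Noever [9]. Our windows follow their use of growing prefixes. Petal counts are analogues of the residual degrees used for hypergraphs by Beame and Luby [2], Kelsen [15] and Harris [12]. The running time in [12] is $(\log n)^{O(2^r)}$ at rank $r$. We need logarithmic rank, so Lemma 3 is proved with a loss polynomial in the rank. Lemmas 3 and 4 do not involve the oracle and also bear on parallel algorithms for explicit hypergraphs, which we do not pursue. Small parallel depth alone would not give Theorem 4, since a parallel algorithm sees the edges and tests polynomially many sets in each step.

Several other ideas are borrowed. Lemma 1 is a form of group testing [8]. The sweeps of Probe adapt the classical argument that certificates for opposite values intersect [5]. Pack uses an Occam bound [6] in the manner of Clarkson's sampling algorithms [7], and the merging passes resemble Borůvka's spanning tree algorithm. The first step of Lemma 3 recovers an inserted set from a small witness, as in the encoding arguments of Alweiss, Lovett, Wu and Zhang [1] and of Park and Pham [19].

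## 7. Conclusion

We asked how many runs of an analysis are needed to find a minimal abstraction for a whole set of sparse queries. The answer is the single-query cost $s\log n$ times a factor at most polylogarithmic in the number of queries, and for small $s$ such a factor is unavoidable. The best exponent of $\log m$ lies between 1 and 50. Determining it, and finding a practical algorithm with a comparable guarantee, remain open.

## A. Proofs

*Proof of Theorem 1.* Let $\mathbb J=\mathbb Q=\{1,\dots,m\}$. Choose independent uniformly random sets $B_q\subseteq\mathbb J\setminus\{q\}$, and let $\mathbf a$ prove $q$ exactly when $q\in\mathbf a$ and $\mathbf a\cap B_q\neq\emptyset$. With probability $1-o(1)$ all $B_q$ are nonempty. The minimal abstractions for $q$ are then the pairs $\{q,u\}$ with $u\in B_q$.

Fix the coins of an algorithm that makes at most $m/(8\log m)$ calls. A call is *small* if $|\mathbf a|\le4\log m$. A query is *touched* once it has been an element of a small call, including the current call. Consider a modified oracle that is truthful on touched queries and declares an untouched $q$ proven exactly when $q\in\mathbf a$.

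Given any transcript of this oracle, the sets $B_q$ of untouched queries remain independent and uniform. Its answer for an untouched $q$ can be wrong only on a large call, and then with probability at most $2m^{-4}$. So the two oracles give the same run with probability $1-o(1)$. At least $m/2$ queries are untouched at the end of the modified run. The outputs for all of them are valid pairs with probability at most $2^{-m/2}$. Hence the algorithm succeeds with probability $o(1)$. □

*Proof of Lemma 1.* (a) In one trial, activate each $i\ge1$ independently with probability $1/(4KL)$, and evaluate $f$ on
$$X_0\triangle\bigcup_{i\text{ active}}(X_i\triangle X_0).$$
Fix $i$, $q$ and a certificate for $f_q(X_i)$ of size at most $L$. At most $KL$ other indices have a difference set that meets the certificate. Given that $i$ is active, all of them are inactive with probability at least $3/4$. In that case the trial returns $f_q(X_i)$.

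Run $cKL^2$ trials, and take the majority answer among those in which $i$ is active. For a large constant $c$, Chernoff bounds give error at most $2^{-4L}$ for each pair $(i,q)$, and so at most $2^{-2L}$ in total.

(b) Choose $Y\subseteq V$ by including each element independently with probability $1/(2L)$. Apply (a) to the sets $X_i\cup Y$ with base $X_0\cup Y$. Whenever $f_q(X_i\cup Y)=0$, *clear* all elements of $Y$ for the pair $(i,q)$.

A pivot is never cleared, by monotonicity. A non-pivot $u$ is cleared if $Y$ contains $u$ and no other element of a certificate for $f_q(X_i\cup\{u\})$. This has probability at least $1/(4L)$. There are at most $2^{3L}$ triples $(i,q,u)$, so $O(L^2)$ repetitions clear exactly the non-pivots, with total error at most $2^{-L}$. □

*Proof of Lemma 2.* We have $X_i\triangle(Z\setminus H)\subseteq(C_i\cup\Pi_i)\setminus H$. By line (2), each element lies in at most $K$ of these sets whenever an evaluation is made. So Lemma 1 applies, and the cost is $O(L^7\cdot KL^4)=O(L^{21})$.

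(a) The sets $C_i\cup\Pi_i$ only grow. They gain at most $L$ elements per step, so their final size is at most $(L+1)\cdot2L^6\cdot L\le3L^8$. Every element of $H$ lies in more than $K$ of them. Hence $|H|\le3L^8r/K=r/L^2$.

(b) A reported set is unsafe by construction. It equals $C_i\setminus H$ at the start of a sweep, which gives the size bound. Fix $u$, and consider the last sweep in which a reported set contains $u$. At the start of that sweep $u\notin H$, so $u$ lies in at most $K$ sets $C_i$. These include the sets $C_i$ of all indices whose reports contain $u$.

(c) Write $q=q_i$, and suppose that $i$ is open and $f_q(X_i)=0$ at the start of a step. Line (1) does not change $X_i$, because pivots lie outside $X_i$. Line (2) shrinks it to $X'=X_i\setminus H$, and still $f_q(X')=0$. A pivot at $X'$ that is outside $H$ was already a pivot at $X_i$, by monotonicity. Thus all pivots at $X'$ lie in $\Pi_i\cup H$.

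Line (3) adds to $X'$ a random set $Y$ of non-pivots. Suppose $f_q(X'\cup Y)=1$. Then $Y$ contains an element $u$ of a fixed certificate for $f_q(X')$. Since $f_q(X'\cup\{u\})=0$, it also contains an element $u'\ne u$ of a fixed certificate for that value. There are at most $L^2$ such pairs, so this has probability at most $L^2\cdot L^{-10}$.

Summing over all steps gives at most $3/L$. The probability that some sweep ends with $Z\neq V$ is at most $(L+1)2^Le^{-2L}$. So with probability at least $15/16$ neither failure occurs. Assume this.

Suppose that $i$ never closes and that $f_q(V\setminus H)=1$ for the final $H$. Choose $E\subseteq V\setminus H$ with $|E|\le L$ and $f_q(E)=1$. Every sweep begins with $f_q(X_i)=0$, and hence ends with
$$f_q\big((C_i\cup(V\setminus\Pi_i))\setminus H\big)=0$$
for the current $H$. The argument of $f_q$ here cannot contain $E$. Since $E$ avoids $H$, some element of $E$ lies in $\Pi_i\setminus C_i$. Thus each of the $L+1$ sweeps adds a new element of $E$ to $C_i$, which is impossible. □

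*Proof of Theorem 2.* Let $\nu$ be the largest number of disjoint unsafe subsets of the current ground set $V$. We show that if $\nu\ge1$, a phase finds at least $\nu/(8KL)$ sets, except with negligible probability.

Consider the value of $r$ with $\nu/2<r\le\nu$. By Lemma 2(a) we always have $|D|<r\le\nu$, so $V\setminus D$ remains unsafe. Consider one iteration. Say that a set $H$ *repairs* a query lost on $V\setminus D$ if the query is not lost on $V\setminus(D\cup H)$.

If a fixed $H$ repairs less than $1/16$ of the lost queries, then it repairs at least $r/2$ of the sampled ones with probability at most $2^r16^{-r/2}=2^{-r}$. The empty set repairs nothing. If $r<L^2$, there is no other set of size at most $r/L^2$. Otherwise there are at most $2^{r/L}$ nonempty ones. So, except with probability $2^{-L}$, every $H$ of this size that repairs half the sample repairs at least $1/16$ of all lost queries.

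By Markov's inequality, with probability at least $3/4$ fewer than $r/4$ indices violate Lemma 2(c). If in addition fewer than $r/4$ sets are reported, then $H$ repairs more than half the sample. Hence, with conditional probability at least $1/2$, an iteration either reports at least $r/4$ sets or multiplies the number of lost queries by at most $15/16$.

The number of lost queries never increases and stays between 1 and $2^L$. So the second outcome occurs at most $11L$ times. By a Chernoff bound, the first occurs within $L^2-1$ iterations, except with negligible probability.

To shrink the reported sets, try deleting their elements one at a time, working on all the sets together. This takes at most $3L^8$ applications of Lemma 1(a) with base $\emptyset$. Each resulting minimal unsafe set has at most $L$ elements, so it meets at most $KL$ sets of the list, itself included. A maximal disjoint subfamily therefore has at least $r/(4KL)\ge\nu/(8KL)$ members.

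Now consider $16KL$ consecutive phases that begin with $\nu=\nu_0\ge1$. If $\nu$ stayed above $\nu_0/2$, they would find more than $\nu_0$ disjoint unsafe sets, a contradiction. So $\nu$ halves every $16KL$ phases. Initially $\nu\le2^L$, so finally $\nu=0$, which means that the remaining set is safe.

There are $O(L^{12})$ phases, each of cost $O(L\cdot L^2\cdot L^{21})$. □

*Proof of Lemma 3.* Induction on the arrival order gives the following description of the scan.

> (∗) $I_t=I$ if and only if $I$ is safe, all elements of $I$ arrive by time $t$, and $\{v\in I:t_v<t_u\}\cup\{u\}$ is unsafe for every $u\notin I$ with $t_u\le t$.

In particular, if $u\notin I_t$ and $I_t\cup\{u\}$ is safe, then $u$ has not arrived by time $t$. So if $P$ is a petal of $T$ over $I_t$, no element of $T\cup P$ has arrived, and deleting $T$ from the scan does not change $I_t$. It therefore suffices to prove the bound for the scan of $V\setminus T$. For the rest of this proof, $I_x$ refers to that scan, and $N_x$ is the number of $j$-petals of $T$ over $I_x$.

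By Definition 4, if $P$ is a petal over $I$, then every unsafe subset of $I\cup T\cup P$ contains $P$.

*Step 1: the expected number of petals is small, whatever the past.* We claim that for $x\ge0$ and $w>0$,
$$\mathbb E[N_{x+w}\mid\text{arrivals up to time }x]\le(L/w)^j.\tag{1}$$

Condition on those arrivals. Only $j$-sets $P\subseteq V\setminus T$ with no element arrived by time $x$ can be counted. For such a $P$, let $J_P$ be the set accepted by time $x+w$ when $P$ is also deleted from the scan. Let $E_P$ be the event that $P$ is a petal over $J_P$. It is independent of the arrival times of $P$.

If $P$ is a petal over $I_{x+w}$, then $E_P$ holds and no element of $P$ arrives by time $x+w$. This has probability $\Pr[E_P]e^{-wj}$. Let $B_P$ be the event that $E_P$ holds and all of $P$ arrives in $(x,x+w]$. Since $e^w-1\ge w$,
$$\Pr[B_P]=\Pr[E_P](1-e^{-w})^j\ge w^j\Pr[P\text{ is a petal over }I_{x+w}].$$

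On $B_P$ the set $J_P\cup P$ is safe, so (∗) gives $I_{x+w}=J_P\cup P$. Then $I_{x+w}\cup T$ is unsafe. Choose an unsafe subset $W$ of it with $|W|\le L$, by a rule that depends only on $I_{x+w}$. Every $P$ for which $B_P$ holds is contained in $W$. So at most $L^j$ of the events $B_P$ hold at once, and summing over $P$ proves (1).

*Step 2: many petals rarely persist.* Put
$$\lambda=1-\frac1{2L},\qquad w=\frac t{2LR},\qquad\theta=2(L/w)^j.$$
By (1) and Markov's inequality, each event $N_{\lambda t+iw}\ge\theta$ has probability at most $1/2$ given the arrivals up to time $\lambda t+(i-1)w$. Taking $i=1,\dots,R$ gives
$$\Pr\big[N_x\ge\theta\text{ for all }x\in[\lambda t,t]\big]\le2^{-R}.\tag{2}$$

*Step 3: petals rarely appear suddenly.* Fix $I$ with $\Pr[I_t=I]>0$, and fix $W\subseteq I$ with $|W|\le L$. Multiply the arrival times of the elements of $W$ by $\lambda$. By (∗), this map sends the event $I_t=I$ into the event that $I_t=I$ and all of $W$ arrives by time $\lambda t$. Its Jacobian is $\lambda^{|W|}\ge1/2$, and it does not decrease the joint exponential density. Hence
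$$\Pr[W\subseteq I_{\lambda t}\mid I_t=I]\ge1/2.\tag{3}$$

For each $j$-petal $P$ over $I$, fix $W_P\subseteq I$ with $|W_P|\le L$ and $W_P\cup T\cup P$ unsafe. Call $P$ *old* if $W_P\subseteq I_{\lambda t}$. An old petal is a petal over $I_x$ for every $x\in[\lambda t,t]$, because $W_P\subseteq I_x\subseteq I$.

Suppose $I$ has at least one $j$-petal. By (3), the expected fraction of old petals given $I_t=I$ is at least $1/2$. So this fraction is at least $1/4$ with conditional probability at least $1/3$. Together with (2), this yields
$$\tfrac13\Pr[N_t\ge4\theta]\le2^{-R}.$$
Finally, $4\theta=8(2L^2R/t)^j\le(16L^2R/t)^j$. □

*Proof of Lemma 4.* Fix a window starting at $\sigma$. Put $I=I_\sigma$, $\kappa=48L^5/\sigma$ and $p=L^{-12}\sigma\le1$. Apply Lemma 3 with $R=3L^3$ to the at most $2^{2L^3}$ nonempty sets $T$ of size at most $2L^2$, and to all $j\le L$. Larger petals do not exist. Except with negligible probability,

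$$\text{every such }T\text{ has at most }\kappa^j\ \ j\text{-petals over }I,\text{ for every }j.\tag{4}$$

Condition on arrivals up to time $\sigma$ that satisfy (4).

A merge in the definition of admissibility has at most $L$ parts, since an unsafe subset of size at most $L$ must meet every $G(S_i)$. So if there is an admissible set of size greater than $2L$, there is one of size $z$ with $2L<z\le2L^2$. Fix such a $z$. We count the sequences $(v_1,\dots,v_z)$ of distinct elements of $V\setminus I$ that would be admissible if they arrived in this order.

The merges form a rooted tree with leaves $1,\dots,z$ and at most $z-1$ internal nodes. Listing the parent of each node shows that there are at most $z^{2z}$ such trees. Fix one, and identify each node with the set of leaves below it. An assignment of distinct elements to the leaves of a node is *valid* if all merges in its subtree satisfy the definition of admissibility. Here elements are ordered by their leaf numbers, so the set $G$ of a node depends only on the assignment to that node. Let $\Lambda=2\kappa z$.

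*Claim.* For every node $U$ and every nonempty $A\subseteq U$, an assignment to $A$ has at most $\Lambda^{|U\setminus A|}$ valid extensions to $U$.

The proof is by induction on the node, the case of a leaf being trivial. Call a child of $U$ *known* if it meets $A$. First extend the assignment to the known children. By induction this costs a factor of at most $\Lambda$ per new leaf. If all children are known, we are done.

Otherwise, let the unknown children have $y$ leaves in total. Let $T$ be the union of the sets $G$ of the known children, which is now determined. In any valid extension, choose a minimal subset $P$ of the union of the sets $G$ of the unknown children such that $I\cup T\cup P$ is unsafe.

Omitting any child gives a safe set. Therefore $I\cup T$ and $I\cup P$ are safe, and $P$ meets every unknown child. So $T$ is nonempty and $P$ is a petal of $T$ over $I$. If $|P|=j$, there are at most $\kappa^j$ choices for $P$ by (4), and at most $z^j$ choices for the leaves it occupies. Each unknown child now has a nonempty assigned set, so induction gives at most $\Lambda^{y-j}$ ways to finish. The total is at most
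$$\sum_{j\ge1}(\kappa z)^j\Lambda^{y-j}\le\Lambda^y,$$
which proves the claim.

Applying the claim to the root with $A=\{1\}$ shows that there are at most $z^{2z}2^L\Lambda^{z-1}$ sequences. All elements of a given sequence arrive in the window with conditional probability at most $p^z\le p^{z-1}$. Since $2\kappa pz^3\le768/L\le1/2$, the probability of an admissible set of size $z$ is at most
$$z^22^L(2\kappa pz^3)^{z-1}\le4L^42^{-L}.$$
Sum over $z$ and over the $O(L^{13})$ windows. □

*Proof of Theorem 3.* The probability that some element arrives before time $2^{-2L}$ or after time $2L$ is at most $2^{-L}+2^Le^{-2L}$. Assume that this does not happen, that the conclusion of Lemma 4 holds, and that the first $O(L^{14})$ runs of Pack succeed. Theorem 2 applies to those runs by fact 3 of Section 2.2. We show by induction on the windows that $I=I_\sigma$ at the start of each.

Within a window, each $I\cup G(S)$ is safe, so every collection returned by Pack has at least two clusters. Hence all clusters are admissible and have at most $2L$ elements. All the sets $G(S)$ can be computed by $2L$ applications of Lemma 1(a), with base $I$ and overlap 1.

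The clusters left unmerged in a pass are safe together. So every collection merged in the next pass contains a cluster that has just been formed. By induction, a cluster formed in pass $i$ has at least $i+1$ elements. There are therefore at most $2L$ passes.

When the passes end, $I\cup\bigcup_SG(S)$ is safe. Every other element of the window was rejected by its own cluster's scan, so it is unsafe together with earlier elements of this set. By (∗), the set equals the outcome of the true scan at the end of the window.

The number of calls is $O(L^{13}\cdot L\cdot L^{36})$. □

*Proof of Lemma 5.* Fix an order on the components and an order on the abstractions. The tree maintains the set $\mathbf b$ obtained from $\mathbf a$ by deleting the components read so far that belong to $X$.

If $\mathbf b$ does not prove $q$, the tree outputs 1. Otherwise, let $\mathbf c$ be the first minimal abstraction for $q$ contained in $\mathbf b$. If every marked component of $\mathbf c$ has been read, the tree outputs 0. If not, it reads the first unread marked component of $\mathbf c$. Both outputs are correct by monotonicity.

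Describe a node that makes the $k$th read by the positions of the $k$ read components in their respective sets $\mathbf c$, together with the first $k-1$ answers. There are at most $s^k2^{k-1}$ descriptions. Since $\mathbf c$ depends only on $\mathbf b$, a description determines its components without reference to the marks. It describes an actual node only if these $k$ components are distinct and all marked, which has probability at most $(8s)^{-k}$. □

*Proof of Theorem 4.* Each iteration makes $O(L^{50})=O(\log^{50}m)$ calls, and its final test keeps $\mathbf a$ correct.

Call a component $v$ *settled* if $v\notin\mathbf a$ or $\mathbf a\setminus\{v\}$ is incorrect. A settled component stays settled as $\mathbf a$ shrinks. If all components are settled, then $\mathbf a$ is minimal.

Fix $v\in\mathbf a$ and condition on its being marked. For each query, build a decision tree that first reads $v$. It then follows the tree of Lemma 5 for $\mathbf a$ or for $\mathbf a\setminus\{v\}$, with $v$ treated as unmarked. Over all queries, the expected number of nodes that make the $k$th read after $v$ is at most $m4^{-k}$. This has two consequences.

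- Except with probability $m4^{-L}\le1/16$, all trees have depth at most $L$. The instance on the buckets is then $L$-shallow.
- The expected number of other components that appear in any tree is at most $m/3$. Except with probability $1/12$, none of them shares the bucket of $v$.

On a shallow instance, MergeScan returns a maximal safe set except with probability at most $1/4$. So all three good events occur with probability at least $1/2$.

Suppose they do. If the bucket of $v$ is removed, then $v$ is settled. Otherwise, by maximality, removing this bucket from the new $\mathbf a$ loses some query. The other members of the bucket do not appear in that query's tree, so removing $v$ alone loses it too. Again $v$ is settled.

Thus each iteration settles $v$ with probability at least $1/(16s)$, whatever happened earlier. At the end $v$ is unsettled with probability at most $\delta/n$, and a union bound completes the proof. □

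*Proof of Corollary 1.* Give the components independent exponential times of mean 1, and cut time into slabs of length $1/(8s)$. Except with probability $\delta/2$, the first $\lceil8s\ln(2n/\delta)\rceil$ slabs contain every component. Use the times only to assign components to slabs. Ordering each slab independently and uniformly then gives a uniformly random order of $\mathbb J$.

Let $L=\lceil C\log(nm/\delta)\rceil$ for a large constant $C$. Given the earlier slabs, each remaining component falls in the next slab independently with probability at most $1/(8s)$. Let $\mathbf a$ be the current abstraction. By Lemma 5, the instance $X\mapsto\mathbf F(\mathbf a\setminus X)$ on that slab is $L$-shallow except with probability $m4^{-L}$. By Theorem 3, MergeScan then reproduces the scan of the slab in the uniform order that it draws, except with negligible probability. Since $s\le n$, these errors sum to at most $\delta/2$ when $C$ is large. The cost is $O(s\log(n/\delta)L^{50})$. □

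*Proof of Theorem 5.* Create one class of queries for each density $\rho=2^{-i}$, where $i$ is an integer between $\frac12\log n$ and $\frac34\log n$. There are $\ell=\Theta(\log n)$ classes. Give each class $M=\lfloor m/\ell\rfloor$ queries, and let leftover queries be always proven. The hypotheses imply
$$M\ge m^{9/10},\qquad \ell\le M^{1/16},\qquad s\log M\le s\log n\le M^{1/16},\qquad\rho\le m^{-2}.$$

A query $q$ of density $\rho$ has $s$ independent random sets $B_{q,1},\dots,B_{q,s}$, each containing every component independently with probability $\rho$. An abstraction proves $q$ when it meets all $s$ sets. This analysis is $s$-sparse, and with probability $1-o(1)$ all the sets are nonempty.

Suppose the algorithm makes at most $N$ calls. Fix its coins so that, with probability at least $2/3-o(1)$, it outputs at most $ms$ components that prove every query.

Given a transcript, the queries are still independent. Each has its prior distribution conditioned on its own answers. Let $\pi_q$ be the prior probability of those answers, with the calls regarded as fixed. Call $q$ *fresh* if $\pi_q\ge M^{-s/8}$. Let $p_{q,k,u}$ be the posterior probability that $u\in B_{q,k}$.

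*Step 1: no component becomes popular.* Call a transcript *balanced* if, for every class and all $k$ and $u$,
$$\sum_{q\text{ in the class}}\min\{p_{q,k,u},\rho\sqrt M\}\le4\rho M.\tag{5}$$
Put $\lambda=1/(\rho\sqrt M)$. By posterior independence, $\prod_q(1+\lambda p_{q,k,u})$ is the conditional expectation of $(1+\lambda)^{|\{q:\,u\in B_{q,k}\}|}$, where $q$ ranges over the class. It is therefore a nonnegative martingale, with initial value $(1+\lambda\rho)^M\le e^{\sqrt M}$.

Since $1+y\ge e^{\min\{y,1\}/2}$ for $y\ge0$, a violation of (5) makes this martingale exceed $e^{2\sqrt M}$. By the maximal inequality, the transcript stays balanced throughout, except with probability $\ell sne^{-\sqrt M}=o(1)$.

*Step 2: small abstractions prove few fresh queries.* Fix a balanced transcript and an abstraction $\mathbf a$. Let $x_q$ be the posterior probability that $\mathbf a$ proves $q$. We claim that in a class with $\rho|\mathbf a|\le1$,
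$$\sum_{q\text{ fresh}}x_q\le4s\rho|\mathbf a|M+M^{7/8}.\tag{6}$$

Let $A_{q,k}=\{u\in\mathbf a:p_{q,k,u}>\rho\sqrt M\}$. The prior expectation of $2^{|B_{q,k}\cap\mathbf a|}$ is $(1+\rho)^{|\mathbf a|}\le e$. For fresh $q$, Jensen's inequality therefore gives
$$\sum_{u\in\mathbf a}p_{q,k,u}\le\log(e/\pi_q)\le s\log M.$$
Hence $\rho|A_{q,k}|\le s\log M/\sqrt M\le M^{-1/4}$. The event that $B_{q,k}$ meets $A_{q,k}$ for every $k$ has prior probability at most $M^{-s/4}$, and so posterior probability at most $M^{-s/8}\le M^{-1/8}$.

If $\mathbf a$ proves $q$ and this event fails, then some $B_{q,k}$ meets $\mathbf a\setminus A_{q,k}$. By (5), the probabilities of this sum to at most $4s\rho|\mathbf a|M$ over the class. This proves (6).

*Step 3: the algorithm must learn a lot.* Apply (6) to an output of size at most $ms$. If the final transcript is balanced and some class has at least $M/2$ fresh queries, then one of them has
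$$x_q\le8s^2/m+2M^{-1/8}=o(1),$$
so the conditional probability of success is $o(1)$. It follows that, with probability at least $1/2$, the transcript stays balanced and every class ends with at least $M/2$ queries that are not fresh.

For each call made at a balanced transcript, and each query that is fresh just before the call, charge $\log(\pi_q^{\text{before}}/\pi_q^{\text{after}})\ge0$. On a balanced run, a query that ceases to be fresh has been charged at least $\frac s8\log M$. So the expected total charge is at least
$$\frac{\ell Ms\log M}{32}.\tag{7}$$

*Step 4: a call teaches little.* Given the transcript, the expected charge to $q$ from a call $\mathbf a$ is the binary entropy $h(x_q)$. It satisfies $h(x)\le2\sqrt{x(1-x)}$. We divide the classes into three kinds.

- If $s\rho|\mathbf a|\le1$, then (6) and the Cauchy–Schwarz inequality bound the expected charge to the class by $4M\sqrt{s\rho|\mathbf a|}+2M^{15/16}$. The densities are geometric and $\ell\le M^{1/16}$, so these classes contribute $O(M)$ in total.
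- If $\rho|\mathbf a|\ge4s\ln m$, then a fresh query has $1-x_q\le M^{s/8}se^{-\rho|\mathbf a|}\le m^{-2}$. These classes contribute $O(1)$ in total.
- There are $O(\log(s\log m))$ other classes, and each contributes at most $M$.

The expected total charge is thus $O(NM\log(s\log m))$. Comparing this with (7) gives the stated bound on $N$. □
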